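\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\CDPC}{\textbf{CDPC}}
\newcommand{\GCOPC}{\textbf{GCOPC}}
\newcommand{\IS}{\textbf{IS}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of the NP-completeness of the data classification problem with private characteristics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work we revisit the problem of designing an adaptive interview that tells whether an individual from a known population is fit for some purpose, while keeping the probability of each private characteristic within given bounds. Pantoja, Rodr\'iguez, Rubio and Segura proved this problem NP-complete by a reduction from Set Cover that balances three scales of weights against two thresholds. We give a reduction from Independent Set that needs no weights and no estimates. The candidates are the edges of the graph, its vertices and the empty set, and only the empty set has the private characteristic. The proof also shows that the problem remains NP-complete when there is one candidate of each type and no classification error is allowed.
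\end{abstract}

\section{Introduction}

The answers given in an interview may disclose more than the interviewer is entitled to know. Questions meant to assess a job applicant, for instance, can jointly point to the applicant's religion or nationality. Pantoja, Rodr\'iguez, Rubio and Segura~\cite{prrs} formalized this conflict as the {\it data classification decision problem with private characteristics} (\CDPC). Their main theorem states that \CDPC\ is NP-complete, even with binary answers and one private characteristic.

Their reduction makes the privacy bound enforce the budget $k$ of a Set Cover instance $(U,S,k)$. For this purpose it gives the candidate types weights $1$, $\Omega$ and $\Omega^2$, where $\Omega=2|U||S|$, and uses the thresholds
\[
\frac{|S|-k}{|U|\Omega+\Omega^2+|S|-k}
\qquad\text{and}\qquad
\frac{\Omega^2}{\Omega^2+|S|}.
\]
Each question changes both the numerator and the denominator of the ratio being protected. Controlling these changes takes a case analysis over three kinds of respondents and some twenty displayed inequalities.

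We will show that all this arithmetic can be avoided by giving the private characteristic to {\it a single candidate}. The privacy bound then says only that this candidate must end the interview in a large enough group. On the branches where this candidate has been ruled out, we may ask whatever we like. What remains is to find a large group containing no unfit candidate, and this is the independent set problem.

The contributions of the paper are (1) a short, self-contained proof of the theorem of~\cite{prrs}, and of its consequence for the optimization variant; and (2) the fact, obtained with no extra work, that hardness holds for unit weights and error-free classification.

After reviewing related work, we define the problem in Section~\ref{sec:definition}. Section~\ref{sec:complexity} gives the reduction, an example and the results, and Section~\ref{sec:conclusions} concludes. The whole proof consists of Section~\ref{sec:transformation} and Appendix~\ref{sec:proof}.

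\subsection{Related work}

The only earlier proof of the theorem that we know of is the original one. The works related to our argument fall into three groups.

\paragraph{Decision trees.} Hyafil and Rivest~\cite{hr} showed that finding a decision tree of minimum cost is NP-complete. As pointed out in~\cite{prrs}, this does not settle \CDPC, which places no limit on the size of the tree. From the proof in~\cite{prrs} we keep the use of three families of candidates, among them a {\it null} candidate whose path through the interview encodes the solution. We assign fitness and privacy to these families differently, and this is what removes the weights.

\paragraph{Maximum box.} Eckstein, Hammer, Liu, Nediak and Simeone~\cite{box} study the NP-hard problem of finding a box that contains many positive points and no negative point. Encoding independent sets by taking vertices as positive points and edges as negative points is a known idea from that setting, and we borrow it. That problem involves neither interviews nor privacy, and we use no result about it.

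\paragraph{Anonymity.} Hiding an individual in a group of prescribed size is the principle of $k$-anonymity~\cite{sweeney}. Zhang, Mohammed, Dave and Al Hasan~\cite{zhang} select a fixed set of features for classification under a constraint of this kind. In our instances the constraint applies to just one individual, and the questions are chosen adaptively.

\section{Definition of the problem}
\label{sec:definition}

We recall the problem of~\cite{prrs}, first through an example and then formally.

\subsection{Informal example of an instance of the problem}

Suppose that a dataset contains two local and two foreign employees, and that nationality is private. One employee of each nationality is experienced, and these two are the fit ones. Asking about experience determines fitness, and after either answer the probability of being local is still $1/2$. On the other hand, if only one employee holds a degree, then asking about it may reveal that employee's nationality. The problem is to decide whether fitness can be determined with no such disclosure.

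\subsection{Formal definition of the problem}

Let $\mathit{Question}$ and $\mathit{Answer}$ be finite sets. A {\it candidate type} is a function $\mathit{Question}\to\mathit{Answer}$. The input lists the types that occur as the rows of a nonempty table.

\begin{definition}[\CDPC]
An instance is a tuple $(f,g,P,a,b,x,y)$, where:
\begin{itemize}
\item $f$ declares each listed type fit ($\top$) or unfit ($\bot$);
\item $g$ gives the number of candidates of each listed type, a positive integer;
\item $P\subseteq\mathit{Question}$ contains the questions that ask for private characteristics;
\item $a\le b$ and $x\le y$ are rational numbers in $[0,1]$.
\end{itemize}
An {\it interview} is a rooted tree whose internal nodes are labeled with questions, none of them repeated along a path. The root contains all the candidates. An internal node splits its candidates according to their answers to its question, and has one child for each nonempty part. The interview is {\it correct} if:
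\begin{itemize}
\item (privacy) at every node and for every $p\in P$, the ratio of candidates who answer $1$ to $p$ lies in $[a,b]$; and
\item (fitness) at every leaf, the ratio of fit candidates is at most $x$ or at least $y$.\footnote{The bounds are inclusive, as in the proof in~\cite{prrs}. If strict fitness bounds are preferred, use $x=1/N$ and $y=1-1/N$ in our reduction, where $N\ge2$ is the number of candidates. A ratio is then below $x$ exactly when it is $0$, and above $y$ exactly when it is $1$.}
\end{itemize}
The instance is {\it positive} if it has a correct interview.
\end{definition}

\begin{definition}[\GCOPC]
In the optimization variant, each type has a rational fitness in $[0,1]$, each privacy constraint specifies its own question, answer and interval, and the input includes a limit on the depth of the interview. The {\it goodness} of an interview is the minimum over its leaves of $\max(r,1-r)$, where $r$ is the mean fitness of the candidates in the leaf. The goal is to maximize the goodness subject to the privacy constraints and the depth limit.
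\end{definition}

\section{Complexity analysis}
\label{sec:complexity}

In this section we define the reduction, illustrate it and state the results. They are verified in Appendix~\ref{sec:proof}.

\subsection{Transformation from independent set to \CDPC}
\label{sec:transformation}

An instance of the {\it independent set problem} (\IS) is a simple graph $G=(V,E)$ and an integer $k$ with $1\le k\le|V|$. It is positive if some set of at least $k$ vertices is {\it independent}, that is, contains no edge. This problem is NP-complete~\cite[problem GT20]{gj}, being Karp's Clique problem~\cite{karp} on the complement graph. We use no other external result.

Given $(G,k)$, we regard each edge as a set of two vertices and build the following instance, with $\mathit{Question}=V\cup\{\mathit{private}\}$ and $\mathit{Answer}=\{0,1\}$.
\begin{itemize}
\item The candidates are the empty set $\emptyset$, the singletons $\{v\}$ for $v\in V$, and the edges. There is one copy of each, so $g\equiv1$.
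\item A candidate $c$ answers $1$ to the question $v\in V$ if and only if $v\in c$. Only $\emptyset$ answers $1$ to $\mathit{private}$.
\item The edges are unfit, and all other candidates are fit.
\item $P=\{\mathit{private}\}$, $a=0$, $b=1/(k+1)$, $x=0$ and $y=1$.
\end{itemize}
The table has $1+|V|+|E|$ distinct rows and $|V|+1$ questions, and can be written in polynomial time.

\subsection{Example of the transformation to \CDPC}

Table~\ref{tab:example} shows the instance obtained from the path with edges $\{1,2\}$ and $\{2,3\}$. We take $k=2$, so $b=1/3$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}\hline
\textbf{Candidate}&\multicolumn{4}{c|}{\textbf{Questions}}&\textbf{Fitness}\\ \hline
 &1&2&3&\textit{private}&$f$\\ \hline
$\emptyset$&0&0&0&1&$\top$\\ \hline
$\{1\}$&1&0&0&0&$\top$\\ \hline
$\{2\}$&0&1&0&0&$\top$\\ \hline
$\{3\}$&0&0&1&0&$\top$\\ \hline
$\{1,2\}$&1&1&0&0&$\bot$\\ \hline
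$\{2,3\}$&0&1&1&0&$\bot$\\ \hline
\end{tabular}
\caption{The instance built from a path on three vertices}
\label{tab:example}
\end{table}

We begin with question $2$, the only vertex outside the independent set $\{1,3\}$. The answer $0$ leaves $\emptyset$, $\{1\}$ and $\{3\}$. All three are fit and the private ratio is $1/3$, so we stop. The answer $1$ rules out $\emptyset$, and the private ratio is $0$ from then on. We can therefore ask questions $1$ and $3$ and identify the respondent.

\subsection{Results of the analysis}

\begin{theorem}\label{thm:main}
\CDPC\ is NP-complete. This remains true for instances with binary answers, one private characteristic, one candidate of each type, $x=0$ and $y=1$.
\end{theorem}

Our instances bound the private ratio only from above, and those of~\cite{prrs} bound it only from below. The two forms are equivalent: exchanging the answers $0$ and $1$ to $\mathit{private}$ turns our interval into $[k/(k+1),1]$. Thus the theorem also holds with $a>0$ and $b=1$, as in~\cite{prrs}.

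\begin{corollary}\label{cor:opt}
\GCOPC\ is NP-hard. Deciding whether a given goodness can be attained is NP-complete.
\end{corollary}

\section{Conclusions and future work}
\label{sec:conclusions}

We have proved the NP-completeness of \CDPC\ by counting the candidates in one leaf. The proof shows that the difficulty does not depend on uneven frequencies or on a margin of error. It is already present when a single individual has to stay hidden among others of the same fitness.

The reduction turns graphs of known independence number into instances whose answer is known, and these could be used to test the heuristics of~\cite{prrs}. Our interviews rely on stopping early on one branch, so the non-adaptive variant proposed in~\cite{prrs} calls for a separate argument.

\appendix

\section{Proof of the NP-completeness of the problem}
\label{sec:proof}

We first check that the transformation of Section~\ref{sec:transformation} preserves the answer, and then that \CDPC\ belongs to NP.

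\subsection{Proof of the correctness of the transformation}

\begin{lemma}\label{lem:correct}
An interview for the transformed instance is correct if and only if
\begin{itemize}
\item[(i)] no leaf contains both a fit and an unfit candidate, and
\item[(ii)] the leaf containing $\emptyset$ has at least $k+1$ candidates.
\end{itemize}
\end{lemma}

\begin{proof}
Since $x=0$ and $y=1$, the fitness requirement is (i). The private ratio at a node with $s$ candidates is $1/s$ if the node contains $\emptyset$, and $0$ otherwise. Among the nodes containing $\emptyset$, the leaf has the fewest candidates. Since $[a,b]=[0,1/(k+1)]$, the privacy requirement is (ii).
\end{proof}

\subsubsection{Analysis for positive instances of the independent set problem}

Let $I$ be an independent set with $|I|\ge k$. Ask all the questions in $V\setminus I$. If every answer is $0$, stop. Otherwise, ask all the questions in $I$ as well.

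The leaf where we stop early consists of the candidates that are subsets of $I$. As $I$ contains no edge, these are $\emptyset$ and $|I|$ singletons, so they are all fit and there are at least $k+1$ of them. At any other leaf every vertex has been asked, so only one candidate remains. Hence (i) and (ii) hold, and the interview is correct.

\subsubsection{Analysis for negative instances of the independent set problem}

We argue by contraposition. Take a correct interview, let $L$ be its leaf containing $\emptyset$, and let $I$ be the set of vertices that are not asked on the path to $L$.

By (ii), $|L|\ge k+1\ge2$. So $\mathit{private}$ is not asked on this path, as it would isolate $\emptyset$. Since $\emptyset$ answers $0$ to every vertex, $L$ consists of the candidates that are subsets of $I$. Since $\emptyset$ is fit, (i) implies that none of these is an edge. Therefore $I$ is independent and $|I|=|L|-1\ge k$.

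\subsection{Membership in NP}

Consider any instance with $n$ types and $m$ questions. An interview has at most $m+1$ levels, because questions are not repeated. The nodes in a level contain disjoint nonempty sets of types, so there are at most $n(m+1)$ nodes in all. We can thus guess an interview and check all its ratios in polynomial time, each being a quotient of two sums of values of $g$. This completes the proof of Theorem~\ref{thm:main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
The same certificate lets us check the privacy constraints, depth and goodness of a \GCOPC\ interview in polynomial time. For hardness, read our instance as one of \GCOPC, with fitness values $1$ and $0$ in place of $\top$ and $\bot$, the same privacy constraint, and the vacuous depth limit $|V|+1$. An interview is then feasible exactly when (ii) holds, and has goodness $1$ exactly when (i) holds. So goodness $1$ can be attained if and only if $(G,k)$ is positive.
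\end{proof}

\end{document}
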